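# Learning Non-Monotonic Logic Programs: Exceptions without a Hierarchy Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimopoulos and Kakas showed that a convergent algorithm for computing minimal clauses can be used to identify in the limit a single hierarchy of exceptions from strictly consistent examples. We extend this result to all finite non-recursive programs with priorities, over any definite background knowledge. The classical algorithm need only identify single rules and, whenever it converges, cover the positive examples. Strict consistency, minimal clauses and decidable coverage are all unnecessary. Under the original assumptions on the classical algorithm we also obtain a program with the fewest possible rules.

We then study the cost of using minimal clauses and coverage tests as black boxes. When chains of generalizations have a fixed maximal length $h\ge3$, learning a program with $k$ rules takes $k^{h-1}$ expected calls to the classical algorithm, up to factors polylogarithmic in $k$.

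## 1 Introduction

Many concepts are best described by general rules together with their exceptions. Since a great deal is known about learning classical rules, it is natural to ask when a classical learning algorithm can be turned into one that learns such non-monotonic descriptions.

Dimopoulos and Kakas [8] gave one answer. Their algorithm *NMLearn* applies a classical algorithm, *Classic-Learn*, to the positive examples, then to the exceptions of the resulting rule, and so on. Their Theorem 11 derives the convergence of *NMLearn* from that of *Classic-Learn* under three restrictions. The target must be a single chain of increasingly specific rules. The classical algorithm must return minimal clauses. Finally, the examples must be *strictly consistent*: no set of positive examples may have the same minimal clause as a set of negative ones. In addition, *NMLearn* has to test whether a rule covers an example, which is undecidable for general definite background knowledge.

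In this paper we remove all four requirements, using a different algorithm (Theorem 7). The basic idea is that a classical algorithm whose final rule always covers the positive examples tells us how long to search for a proof. Failure to prove can then be replaced by failure within a computable bound. If *Classic-Learn* satisfies the assumptions of [8], the program we identify also has the fewest possible rules.

That algorithm is not efficient, so we give a second one, which builds a tree of exceptions from minimal clauses and coverage tests. If chains of generalizations have length at most a constant $h$, it makes $O((k\log^2 k)^{h-1})$ expected calls to *Classic-Learn* on a target with $k$ rules (Theorem 10). For $h\geq3$, every black-box learner needs $\Omega(k^{h-1})$ calls (Theorem 11).

Several earlier works are related to ours. When coverage is decidable, identification alone follows from Gold's enumeration method [11]. The content of Theorem 7 therefore lies in undecidable coverage and in the number of rules. Wright's theorem on identifying unions [20] also assumes decidable membership. Closest to our argument is the theory of *reliable* learners [4], which converge only to correct hypotheses. Grabowski ([12], see [21]) showed that a class of 0-1 valued functions with a learner that is reliable on all total functions lies in an effectively enumerable class of total functions. Proposition 5 is a one-sided version of this compactness result, in which the learner may converge to rules that are too general.

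Single hierarchies are the nested differences of Helmbold, Sloan and Warmuth [13], studied further in [2]. Rule sets with a bounded number of levels are PAC-learned in [15], and practical algorithms for trees of exceptions appear in [10], [18], [19].

The works closest to Theorem 10 are the composition theorems of [3], [5], [6]. They learn Boolean functions of $k$ concepts from classes of constant dimension, so a polynomial bound for fixed $h$ is not in itself new. Their hypotheses are general Boolean combinations. Ours are hierarchies of rules actually returned by *Classic-Learn*, and we determine the optimal exponent for the number of calls. From [3] we take the idea of running the classical algorithm on small sets of examples. Our use of weight doubling and random thresholds comes from [16] and from online set cover ([1], [7]).

Section 2 fixes the framework and Section 3 presents the two algorithms. Their properties are proved in Section 4. Section 5 shows that two of the remaining assumptions cannot be dropped.

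## 2 Non-monotonic programs and their identification

Let $X=\{x_0,x_1,\ldots\}$ be an effective list of the examples, the ground atoms of a predicate $c$. The background knowledge $B$ is a definite program unless we say otherwise. The language $LH$ is a recursively enumerable set of rules $c(x)\leftarrow b(x)$, where $c$ occurs neither in the bodies nor in $B$.

The *extension* $[r]$ of a rule is the set of examples it covers, given $B$. We write $[r]_t$ for those found within $t$ steps by a fixed complete proof procedure. Membership in $[r]_t$ is decidable, and these sets increase to $[r]$.

**Definition 1.** *(Program)* A program is a finite list of rules from $LH$, each with a sign, together with an irreflexive and antisymmetric priority relation. A negative sign means that the head is $\neg c(x)$. A rule $r$ *fires* on $e$ if $e\in[r]$. The program labels $e$ positive if $e$ is a consequence, and negative otherwise. It *defines* the set of examples it labels positive.

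Consequence refers to the sceptical admissibility semantics ([8], [14]), with rules standing for their ground instances and $B$ common to all arguments. We use only three of its properties.

* (S1) The label of $e$ is a computable function of the signs of the firing rules and the priorities among them.
* (S2) The label is negative if no positive rule fires.
* (S3) If the priorities form a total order, the highest firing rule determines the label.

**Definition 2.** *(Identification)* A *stream* for $T\subseteq X$ is an infinite sequence containing every example, labelled positive exactly when it is in $T$. It is *suitable* if some program defines $T$. A learning algorithm returns a hypothesis on every finite prefix of a stream, and *converges* if its output is eventually constant. *Classic-Learn*, whose hypotheses are rules, *identifies single rules* if on every stream for a non-empty $[r]$ it converges to a rule with extension $[r]$.

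**Definition 3.** *(Conditions on Classic-Learn)* The algorithm is

* *complete in the limit* if, on any stream on which it converges, its final rule covers all the positive examples;
* *minimal* if, whenever the set $F$ of positive examples seen is non-empty, it returns a rule that covers $F$ and whose extension is contained in that of every rule covering $F$;
* *convergent* if it converges on every stream whose positive examples are all covered by some one rule.

For a minimal algorithm, $m(F)$ denotes its output when the members of $F$ are presented as positive examples.

The assumptions of [8] make *Classic-Learn* minimal and convergent. Let $A$ be a non-empty set covered by some rule. On a stream for $A$, such an algorithm converges to a rule $r$ with

$$A\subseteq[r]=[m(F)]\quad\text{for some finite }F\subseteq A.\tag{1}$$

Taking $A$ to be an extension shows that it identifies single rules. It is also complete in the limit, since each output covers the positive examples seen so far.

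**Definition 4.** *(Height)* The height of $LH$ is the largest number of sets in a strictly increasing chain of non-empty extensions.

For instance, the rules that fix the values of some of $h-1$ attributes have height at most $h$, and so do systems of linear equations in $h-1$ unknowns.

## 3 Description of the Algorithms

### 3.1 Learning with bounded failure

The difficulty with an exception is that we must know when it does *not* fire.

*Example 1.* Let $r_i$ cover $a_i$, and also cover $b_i$ if the $i$-th Turing machine halts. Let $r_i'$ cover both examples, and let one further rule cover everything. Coverage is undecidable. Yet there is a minimal and convergent algorithm, which returns $r_i$ on seeing $a_i$ and moves to $r_i'$ on seeing $b_i$. Since it never keeps $r_i$ when $b_i$ is positive, we may provisionally abandon the search for a proof of $b_i$ from $r_i$. Should a proof turn up later, $r_i'$ can take the place of $r_i$. □

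To make this general, read a string in $\{+,-\}^t$ as a labelling of $x_0,\ldots,x_{t-1}$. For $t\ge n$, call it *$(r,n)$-stable* if *Classic-Learn* returns $r$ on each of its prefixes of length $n,\ldots,t$. Given $r$, $n$ and $x_i$, search for the least $t>\max(n,i)$ such that

(a) $x_i\in[r]_t$, or

(b) no $(r,n)$-stable string of length $t$ labels $x_i$ positive.

Put $x_i$ in the set $D(r,n)$ if (a) holds at this $t$.

Fix an effective list of all triples $(P,n,\ell)$, where $P$ is a program and $n,\ell$ are natural numbers. Let $S_t$ be the first $t$ items of the stream. At step $t$ a triple is subject to the following tests.

* (T1) $P$ labels $S_t$ correctly when each rule $r$ is taken to fire on $D(r,n)$.
* (T2) For no rule $r$ of $P$ does $S_t$ contain an example of $[r]_t\setminus D(r,n)$.
* (T3) We have $\ell\le t$, and no program with fewer rules than $P$, built from rules $m(F)$ for non-empty sets $F$ of examples in $S_\ell$, labels $S_\ell$ correctly when each rule $r$ is taken to fire on $[r]_t$.

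Test (T3) is used only when *Classic-Learn* is minimal and convergent.

```
Algorithm NMIdentify (step t)
  among the first t triples select the first that passes the tests, if any;
  if a triple (P,n,l) is selected, and it was also selected at step t-1
    then output P
    else output any program different from the previous output
```

### 3.2 Learning by covering the exceptions

The second algorithm assumes a minimal *Classic-Learn*, a coverage test, and a known bound $h\ge2$ on the height.

*Example 2.* In Example 3 of [8], some birds fail to fly because their wings are broken and others because they are big. The minimal clause of these exceptions has the body $bird(x)$, as does the rule they contradict, and *NMLearn* resorts to enumeration. We instead keep only those generalizations of exceptions that are strictly more specific than the rule. One covers the birds with broken wings and another covers the big birds. □

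There may be many such generalizations, and we use weights to choose a few. The algorithm keeps a guess $K$ of the number of rules in the target. Let $L$ be the least positive integer such that

$$L\ge Kh(\mu+1),\qquad\text{where } M=(L+1)^h\text{ and }\mu=\lceil\log_2M\rceil,$$

and put $\lambda=(h+1)\mu$. Then $L=O(Kh^2\log(2Kh))$ and $\lambda=O(h^2\log(2Kh))$.

The hypothesis is a tree whose root has depth 0. A node $v$ has a rule $r_v=m(F_v)$, a sign, an ordered list of children, a counter and a *pool* of sequences of examples. A new node has sign $+$, no children and counter 0. Its pool contains only the empty sequence, which covers nothing.

Every other member $F$ of a pool covers $[m(F)]$. It carries a weight and a threshold, the latter drawn independently and uniformly from $\{1/M,2/M,\ldots,1\}$. We write $w(v,e)$ for the total weight of the members covering $e$. To *promote* $F$ is to append a new child with rule $m(F)$. The member remains in the pool, and is promoted at most once.

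```
Procedure Update(v,e)                      (v has depth j)
  increase the counter of v;
  double the weight of every member that covers e;
  for each old member F that does not cover e and has length <= h-j-2 do
    if the sequence Fe has not yet been tried for this pool then
      compute m(Fe);
      if it is strictly more specific than r_v, add Fe with weight 1/M

Procedure Visit(v,e)
  while label(e) differs from sign(v) and w(v,e) < 1 do
    if the counter of v is below L then Update(v,e)
    else if sign(v) = + then set sign(v) to -, and reset the
                             pool, counter and children of v
    else abort;
  promote every member with lambda * weight >= threshold;
  if label(e) differs from sign(v) and no child covers e then
    promote the first member that covers e;       (a forced promotion)
  if some child covers e then Visit(first such child, e)
```

All examples that visit $v$ will lie in $[r_v]$, so $[m(Fe)]\subseteq[r_v]$. The inclusion is strict exactly when $m(Fe)$ misses a member of $F_v$. Hence the test in *Update* reduces to coverage tests.

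Initially $K=1$ and the set $F_0$ contains the first example. Each *round*, including the first, starts with a tree consisting of a new root with rule $m(F_0)$.

```
Algorithm NMCover (on receiving an example)
  repeat
    for each example e received so far, in order of arrival do
      if the root does not cover e then add e to F_0 and start a new round
      else Visit(root,e); on abort, double K and start a new round
  until a whole pass changes nothing;
  output the signed rules of the tree in post-order, highest priority first
```

## 4 Properties of the Algorithms

### 4.1 Identification in the limit

We first show that bounded failure loses no expressive power.

**Proposition 5.** *Suppose that Classic-Learn identifies single rules and is complete in the limit. Then $e\in D(r,n)$ is decidable uniformly in $e,r,n$, and $D(r,n)\subseteq[r]$. For each rule $r$ with $[r]\neq\emptyset$ there is a rule $r'$ such that $D(r',n)=[r']=[r]$ for all large $n$.*

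*Proof.* Suppose that the search for $r,n,x_i$ does not stop. Then for every $t>\max(n,i)$ some $(r,n)$-stable string of length $t$ labels $x_i$ positive. Its prefixes of length greater than $\max(n,i)$ have the same properties. König's lemma gives a stream in which $x_i$ is positive and on which *Classic-Learn* converges to $r$. By completeness in the limit, $x_i\in[r]$. So (a) eventually holds, a contradiction. The inclusion $D(r,n)\subseteq[r]$ is immediate.

Now present the stream for $[r]$ in the order $x_0,x_1,\ldots$. From some step $n_0$ on, the output is a fixed rule $r'$ with $[r']=[r]$. For $n\ge n_0$, all prefixes of this stream of length at least $n$ are $(r',n)$-stable. If $x_i\in[r]$, they show that (b) never holds in the search for $r',n,x_i$. That search therefore stops by (a), and $x_i\in D(r',n)$. □

Next we show that the need for many rules is always visible in a finite sample.

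**Proposition 6.** *Let Classic-Learn be minimal and convergent, and consider a suitable stream for $T$. If every $S_\ell$ is labelled correctly by some program with at most $k$ rules, then some program with at most $k$ rules defines $T$.*

*Proof.* The empty program defines $\emptyset$, so let $T\ne\emptyset$. By (S2), $T$ lies in a finite union of non-empty extensions. By (1) and minimality, each has the form $[m(F)]$. The minimal rule for the union of these finite sets $F$ has an extension $R\supseteq T$.

Choose a program $P_\ell$ with at most $k$ rules that is correct on $S_\ell$. Pass to a subsequence on which the number of rules, the signs and the priorities are constant. By a diagonal argument we may also assume that the extension of the $i$-th rule converges pointwise to a set $A_i$, for each $i$.

If $A_i\cap R\neq\emptyset$, then (1) gives a rule $r_i$ and a finite $F\subseteq A_i\cap R$ such that $A_i\cap R\subseteq[r_i]=[m(F)]$. The set $F$ lies in $R$, and is covered by the $i$-th rule of all sufficiently late programs in the subsequence. Minimality gives $[r_i]\subseteq A_i\cap R$, so equality holds.

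Form a program from these rules with the same signs and priorities, omitting the indices for which $A_i\cap R=\emptyset$. On any $e\in R$, the same indices fire as in all sufficiently late $P_\ell$. The label is therefore correct by (S1). Outside $R$ no rule fires, and the negative label is correct. □

We can now prove the main result.

**Theorem 7.** *Let $B$ be any definite program and $LH$ any recursively enumerable language of non-recursive rules.*

*(i) Suppose that Classic-Learn identifies single rules and is complete in the limit. Then NMIdentify, with tests (T1) and (T2), converges on exactly the suitable streams. Its final program defines the target.*

*(ii) If Classic-Learn is minimal and convergent, the same holds with (T3) added, and no program defining the target has fewer rules than the final one.*

*Proof.* By Proposition 5 all the tests are decidable. A triple that fails (T1) or (T2) fails it at every later step. For a fixed triple, (T3) involves finitely many rules and examples, so its outcome is also eventually constant.

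Call a triple *good* if it passes the tests from some step on. If a good triple exists, the first one is eventually always selected, and the algorithm converges to its program. Conversely, if the algorithm converges, one triple is selected from some step on, and this triple is good.

Let $(P,n,\ell)$ be good. It never fails (T2), and every example occurs in the stream. Hence $[r]=D(r,n)$ for every rule $r$ of $P$. Since it never fails (T1), $P$ defines the target. In particular, the stream is suitable.

For (i) it remains to find a good triple when some program defines the target. Delete the rules of that program that have empty extension, and replace each other rule $r$ by the rule $r'$ of Proposition 5. By (S1), the resulting program $P'$ defines the same set. For large $n$, the triple $(P',n,\ell)$ always passes (T1) and (T2).

For (ii), consider any program that is correct on $S_\ell$. Delete its rules that cover no example of $S_\ell$. Replace each remaining $r$ by $m(F)$, where $F$ is the set of examples of $S_\ell$ covered by $r$. Since $F\subseteq[m(F)]\subseteq[r]$, the labels on $S_\ell$ are unchanged. It follows that $(P,n,\ell)$ eventually passes (T3) exactly when no program at all with fewer rules than $P$ is correct on $S_\ell$. The program of a good triple thus has the fewest rules.

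To see that a good triple still exists, construct $P'$ from a smallest program for the target. By Proposition 6, for some $\ell$ no smaller program is correct on $S_\ell$. Then $(P',n,\ell)$ is good for large $n$. □

### 4.2 The number of calls to the classical algorithm

We turn to *NMCover*, under the assumptions of Section 3.2. Fix a stream whose target is defined by a program with rules $r_1,\ldots,r_k$, where $k\geq1$. A *phase* of a node is a maximal period during which it keeps its sign, so each node has at most two phases.

**Proposition 8.** *No node aborts when $K\ge k$. For all random choices, NMCover returns a program correct on the examples seen at every step, and converges to a program defining the target.*

*Proof.* Fix a node $v$ of depth $j$, and let $I=\{i:[r_v]\subseteq[r_i]\}$. Let $g$ be the label that the target program assigns when exactly the rules in $I$ fire. By (S1), an example of $[r_v]$ whose label is not $g$ lies in $[r_i]$ for some $i\notin I$.

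Consider a phase in which $v$ has sign $g$. Charge each update to such an index $i$ for its example $e$. For each $i\notin I$ we follow a member $G_i$ of the pool, initially empty, whose elements all lie in $[r_i]$.

If $G_i$ covers $e$, its weight is below 1 and is doubled. This happens at most $\mu$ times for any one member. Otherwise minimality gives

$$[m(G_ie)]\subseteq[r_i]\cap[r_v]\subsetneq[r_v].$$

The non-empty prefixes of $G_ie$, followed by the $j+1$ nodes from $v$ to the root, give a strictly increasing chain of extensions. Hence $|G_i|\le h-j-2$. So $G_ie$ is in the pool after the update, and we replace $G_i$ by it. This happens at most $h-1$ times for each $i$.

The phase therefore has at most $k(h-1)(\mu+1)<L$ updates, and the counter never reaches $L$. An abort requires the counter to reach $L$ under both signs, so none occurs.

Let $K^*<2k$ be the least power of two with $K^*\ge k$. We have shown that $K\le K^*$. The root is generalized at most $h-1$ times, so there are at most $h+\log_2K^*$ rounds.

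A sequence tried during a phase at depth $j$ is determined by the set of updates at which its elements were appended. Thus

$$\text{a phase at depth } j \text{ tries fewer than }(L+1)^{h-j-1}\le M\text{ sequences.}\tag{2}$$

Each phase has at most $L$ updates and $M$ promotions, and the depth is at most $h-1$. The total number of changes of state is consequently bounded in terms of $k$ and $h$ alone, and polynomially in $k$ for fixed $h$. Every step terminates and the output converges.

Finally, a child's extension lies inside its parent's. Hence the first rule in post-order that fires on $e$ belongs to the last node visited by $e$. In a pass that changes nothing, that node has the label of $e$ as its sign, since otherwise *Visit* would change the state. By (S3) the output is correct on all examples seen. □

**Proposition 9.** *Let $A=2(\lambda(L+1)+1)$. Conditionally on all earlier rounds, a round makes at most $3hA^{h-1}$ calls to Classic-Learn in expectation. The same bound holds for its expected number of changes to the program.*

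*Proof.* We first count the ways in which a pool can meet an example. The *pattern* of $e$ is the set of members that cover $e$. If it is non-empty, choose members from it so that the successive intersections of their extensions are $I_1\supsetneq\cdots\supsetneq I_t$, where $I_t$ is the intersection over the whole pattern.

Put $y_t=e$ and choose $y_i\in I_i\setminus I_{i+1}$ for $i<t$. By minimality, $[m(\{y_i,\ldots,y_t\})]\subseteq I_i$. These $t$ extensions form a strict chain, so $t\le h$. The pattern consists exactly of the members whose extensions contain $I_t$, and is thus determined by at most $h$ members. By (2), a pool has at most $M^h$ non-empty patterns.

Next we separate the random choices from the input. By the proof of Proposition 8, the number of passes per step has a bound independent of these choices. We may pad each step to exactly that many passes, since the extra passes change nothing. The algorithm then processes a fixed sequence of examples.

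Condition on the history before the round. For the analysis, let the round continue forever: examples outside the root are ignored, and a node that would abort stops processing examples. This can only increase the quantities being counted.

The visits received by a node $v$ of depth $j$ are now determined by the thresholds at smaller depths. Fix these thresholds. The phases, pools and weights of $v$ depend only on its visits. They are therefore fixed as well, while the thresholds of $v$ remain independent and uniform.

Consider one phase. The initial weights sum to at most 1, and the doubling in each update adds less than 1. The total weight is thus at most $L+1$. Weights are multiples of $1/M$ and $\lambda$ is an integer, so a member of weight $w$ has reached its threshold with probability $\min(1,\lambda w)$. The expected number of unforced promotions is at most $\lambda(L+1)$.

A forced promotion occurs at a pair consisting of a state of the pool and a pattern of weight at least 1, none of whose members has reached its threshold. For a given pair this has probability at most

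$$\prod_F\bigl(1-\min(1,\lambda w_F)\bigr)\le \exp(-\lambda),$$

where $F$ ranges over the pattern and $w_F$ is its weight. Each pair causes at most one forced promotion, because afterwards a child covers every example with that pattern. There are at most $LM^h\le M^{h+1}\le\exp(\lambda)$ pairs. So the expected number of forced promotions is at most 1.

Over its two phases, $v$ therefore creates at most $A$ children in expectation. By induction, the expected number of nodes ever created at depth $j$ is at most $A^j$. By (2), the expected number of calls is at most

$$1+\sum_{j=0}^{h-1}2A^j(L+1)^{h-j-1}\le3hA^{h-1}.$$

The program changes only when a node is created or changes sign, which gives the second bound. □

**Theorem 10.** *Suppose that Classic-Learn is minimal, a coverage test is available, and $LH$ has height at most a known $h\ge2$. On every fixed stream whose target is defined by a program with $k\ge1$ rules, NMCover converges to a correct program for all random choices, without knowing $k$. The expected total number of calls to Classic-Learn, and of changes of hypothesis, is at most*

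$$\bigl(C\,k\,h^4\log^2(2kh)\bigr)^{h-1}$$

*for an absolute constant $C$. For fixed $h$, each step takes time polynomial in $k$ and the number of examples seen, counting calls and coverage tests as single operations.*

*Proof.* Convergence and the time bound follow from the proof of Proposition 8. In every round $A\le aK$, where $a=O(h^4\log^2(2kh))$. In round number $t$ we have $K\le\min(2^{t-1},K^*)$, and there are at most $h+\log_2K^*$ rounds. Summing the bounds of Proposition 9 gives at most $3h(h+1)(aK^*)^{h-1}$. Since $K^*<2k$ and $3h(h+1)\le18^{h-1}$, the result follows. □

The exponent for the number of calls cannot be improved. Call a learner *black-box* if it learns about $B$ and $LH$ only through calls $m(F)$ and coverage tests on the returned rules, and builds its programs from those rules. *NMCover* is such a learner.

We use the following form of the local lemma [9]. Suppose that finitely many events each have probability at most $p$, that each is mutually independent of all but at most $\delta\geq1$ of the others, and that $4p\delta\le1$. Then each event has probability at most $2p$, conditionally on the non-occurrence of any set of the others. (Induction on the size of that set gives the bound $p/(1-2p\delta)\le2p$.)

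**Theorem 11.** *Fix $h\ge3$. Suppose that a randomized black-box learner identifies, with probability at least $1/2$, every target defined by $k$ rules in every language of height at most $h$ that has a minimal Classic-Learn. Then on some such problem it makes $\Omega(k^{h-1})$ calls in expectation, where the constant depends only on $h$.*

*Proof.* Put $d=h-1$. Let $T$ be a large finite set of examples, and colour its members independently and uniformly with $k$ colours. The language has a rule for each non-empty set of fewer than $d$ examples, a rule for each colour class, and a rule for $X$. Its height is at most $h$, and the $k$ colour rules define $T$. We use the same stream for all colourings.

If $|F|<d$, then $m(F)$ is the rule for $F$. Otherwise it is the colour rule if $F$ is a monochromatic subset of $T$, and the rule for $X$ if not. Only calls with $F\subseteq T$ and $|F|\ge d$ carry information. For large $k$ set

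$$p=(2/k)^{d-1},\qquad\Delta=\Bigl\lfloor\frac1{4dp}\Bigr\rfloor\ge\frac1{8dp},\qquad Q=\Bigl\lfloor\frac{k}{160d^2p}\Bigr\rfloor .$$

We expose the colouring gradually. To *disclose* a colour is to expose its whole class. If an informative call $F$ meets a disclosed class, its answer is already determined. Otherwise we *probe* one $d$-element subset of $F$. If this subset is monochromatic, we disclose its colour, which determines the answer. If not, the probe fails and the answer is the rule for $X$. We also disclose the colour of any example that has taken part in $\Delta$ failed probes. Coverage tests reveal nothing further. We stop this process after $Q$ calls, or once at least $k/2$ colours are disclosed.

Before it stops, and given its history, the undisclosed examples are coloured uniformly with more than $k/2$ colours, subject only to the failure of the earlier probes among them. Without this condition, each of those probes, and the next one, is monochromatic with probability at most $p$. Each shares examples with at most $d\Delta$ others. By the local lemma, the next probe succeeds with probability at most $2p$.

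The expected number of disclosed colours is therefore at most

$$2pQ+dQ/\Delta\le10d^2pQ\le k/16 .$$

By Markov's inequality, it reaches $k/2$ with probability at most $1/8$. Choose $T$ so large that, except with probability $1/8$, every class has more than $dQ$ members.

Suppose that neither exceptional event occurs and that the learner makes at most $Q$ calls in total. Then some member of an undisclosed class is covered by no returned rule other than the one for $X$. The same holds for some negative example. By (S1), every program of the learner gives these two examples the same label, and is wrong.

The learner thus succeeds within $Q$ calls with probability at most $1/4$. It must make more than $Q$ calls with probability at least $1/4$. For some colouring, its expected number of calls is at least $Q/4=\Omega(k^{h-1})$. □

## 5 Further Discussion

Theorem 7 asks for more than the ability to learn single rules. The next result shows that some additional condition is needed even for one exception. Let $W_0,W_1,\ldots$ be the standard list of recursively enumerable sets, and recall that every recursively enumerable relation is definable by a definite program.

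**Proposition 12.** *There are a definite $B$, a language $LH$, and a classical algorithm that identifies single rules and converges on every stream, such that no algorithm identifies all targets defined by two rules.*

*Proof.* Take distinct examples $a_i,b_j$, and rules with

$$[q_i]=\{a_i\},\qquad[r_i]=\{a_i\}\cup\{b_j:j\in W_i\}.$$

The classical algorithm outputs $q_0$ until the first positive $a_i$ appears. From then on it outputs $r_i$ if it has seen a positive $b_j$, and $q_i$ otherwise. It has the stated properties. The rule $r_i$ with the exception $q_i$ defines $\{b_j:j\in W_i\}$.

We now apply the diagonal argument of [11]. Suppose that an algorithm identifies all these sets. Consider streams in the order $x_0,x_1,\ldots$ in which only examples $b_j$ are positive. Every prefix of such a stream has an extension on which the output changes, since otherwise two different finite targets would receive the same program. Searching repeatedly for such extensions produces a computable stream on which the algorithm diverges. Its target is one of the sets above, a contradiction. □

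Dimopoulos and Kakas raise the problem of background knowledge that is itself non-monotonic. The proof of Theorem 10 applies to any $B$ for which a coverage test is supplied. Without such a test, convergence does not carry over to this setting, even if their three restrictions are kept.

**Proposition 13.** *There are a stratified $B$ and a language of height 3 with a minimal and convergent Classic-Learn, such that no algorithm identifies all strictly consistent targets defined by a single hierarchy of at most two rules.*

*Proof.* Let $X$ consist of examples $a_i$ and $b_{i,j}$, and put

$$A_i=\{a_i\}\cup\{b_{i,j}:|W_i|=j\}.$$

Any two of the sets $A_i$, $\{b_{i,j}\}$ and $X$ are nested or disjoint. For each set $F$ of one or two examples, let the rule $r_F$ cover the least of these sets that contains $F$. Add a rule for $X$. Coverage is a Boolean combination of decidable conditions and conditions of the form $|W_i|\ge j$, so a stratified program defines it.

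*Classic-Learn* returns $r_F$ when its set $F$ of positive examples has one or two members, and the rule for $X$ otherwise. It is computable, minimal and convergent.

The target $\{a_i\}$ is defined by $r_{\{a_i\}}$, with the exception $r_{\{b_{i,j}\}}$ when $|W_i|=j$. It is strictly consistent, because the only possible non-empty set of negative examples inside $A_i$ is a singleton, whose minimal rule misses $a_i$.

Suppose that an algorithm identifies all these targets. With an oracle for the halting problem we can compute its final program on a computable stream for $\{a_i\}$. Let $j_0$ be the largest $j$ for which this program contains $r_{\{b_{i,j}\}}$, or 0 if there is none.

If $|W_i|=j$ is finite, then $r_{\{b_{i,j}\}}$ is the only rule that separates $a_i$ from $b_{i,j}$, so $j\le j_0$. Thus $W_i$ is finite exactly when $|W_i|\le j_0$, which the oracle decides. This is impossible, since finiteness of $W_i$ is $\Sigma^0_2$-complete [17]. □

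## 6 Conclusions and further work

Over definite background knowledge, a classical algorithm that identifies single rules and is complete in the limit suffices to identify every finite non-recursive program with priorities. A minimal and convergent one suffices to find a smallest such program. For fixed height $h\ge3$, the black-box cost of learning $k$ rules is $k^{h-1}$ expected calls, up to polylogarithmic factors.

Several questions remain. We have not closed the logarithmic gap between Theorems 10 and 11, and we do not know whether a deterministic algorithm can meet all the bounds of Theorem 10. The program found by *NMCover* may also be much larger than the target. It would be useful to know how many calls are needed to reach one of nearly minimal size.
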